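\documentclass[11pt,onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Random Intercepts in the Mixed Logit Model:\\
Joint Identification, Its Failure in Binary Choice,\\
and the Role of Bounded Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
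In the mixed logit model each agent has her own intercepts and slopes, and the analyst sees only the choice probabilities of the population. The law of the slopes is known to be identified, under regularity conditions, when the intercepts are fixed or independent of the slopes. This paper decides whether the \emph{joint} law of bounded random intercepts and slopes is identified when their dependence is unrestricted.

With three or more alternatives it is. The share of a single alternative determines the joint law among all agents whose slope vector is nonzero. No coefficient is normalized, and no sign or moment condition is placed on the slopes. If the slopes are bounded, any open set of characteristics suffices. This holds even when the coefficients outnumber the variables on which the share depends. Boundedness of the intercepts cannot be relaxed to Gaussian tails.

With two alternatives it is not. Every open set of coefficients, however small, supports a smooth perturbation of the mixing law that changes no choice probability. Equivalently, an infinite-width $\tanh$ network does not determine its weight distribution on any open set of weights and biases. The perturbation comes from a linear difference equation of infinite order, which we construct for the Dirichlet series that gives the Taylor coefficients of $\tanh$.
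\end{abstract}

\section{Introduction}
\label{sec:intro}

The mixed logit is a standard model of heterogeneous demand \citep{mt}. An agent chooses among an outside good and $J$ inside goods, and values good $j$ at $\alpha_j+\beta^\top x_j$ plus an extreme-value shock. The intercepts $\alpha$ are her tastes for the goods, and the slopes $\beta$ are her sensitivities to their characteristics. Both vary across agents, and there is no reason for them to vary independently. \citet{fkrb} proved that the law of $\beta$ is identified when $\alpha$ is not random. \citet{ar} allowed random intercepts independent of $\beta$, and did not recover their law. To our knowledge it has remained open whether the joint law $Q$ of $(\alpha,\beta)$ is identified, even among compactly supported laws.

Our starting point is an argument of \citet[Section~6]{ish}, given there for the reaction of traders to news. The Taylor coefficients of the curve $z\mapsto\E[\tanh(\beta z)]$ are moments of $\beta$ multiplied by nonzero constants, and on a bounded interval of $[0,\infty)$ these moments determine the law. That curve is a binary logit with zero intercept. A random intercept destroys the factorization into constant and moment. We follow what becomes of the argument through three questions.

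\emph{First, can the moments be recovered some other way?} A count of variables suggests not. With one characteristic per good, the data are functions of $J$ variables and $Q$ is a law on $\R^{J+1}$. Nevertheless Section~\ref{sec:ident} shows that $Q$ is identified as soon as $J\ge2$ (Theorem~\ref{thm:ident}). We differentiate $k$ times in the characteristic of one good and integrate $k$ times in those of the others, so that the powers of $\beta$ cancel. The resulting numbers determine a full set of exponential moments of $\alpha$.

\emph{Second, is the third alternative needed?} It is. Section~\ref{sec:binary} shows that for $J=1$ identification fails inside every open set of coefficients (Theorem~\ref{thm:binary}). Here we use the Taylor coefficients of $\tanh$ in the opposite direction, and choose moments that make every coefficient of the aggregate curve cancel. The difficulty is to do this with compact support.

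\emph{Third, is boundedness needed?} Section~\ref{sec:tails} shows that it cannot be replaced by the usual conditions for determinacy of a moment problem. For every $J$, every nondegenerate normal mixing law is observationally equivalent to another law with comparable density (Proposition~\ref{prop:tails}).

\paragraph{What is and is not proved.} The three answers have different scopes.
\begin{itemize}
\item[(a)] \emph{Bounded intercepts: settled for every $J$.} Among laws with bounded intercepts and $Q(\beta=0)=0$, the choice probabilities determine $Q$ if and only if $J\ge2$.
\item[(b)] \emph{Unbounded intercepts: a counterexample.} We do not locate the threshold between bounded support and Gaussian tails.
\item[(c)] \emph{Estimation: consistency only.} Section~\ref{sec:estimation} gives no rates.
\end{itemize}

\paragraph{Positioning.} Theorems~\ref{thm:ident} and~\ref{thm:binary} and Proposition~\ref{prop:diff} are the contribution. Reading moments from derivatives at the origin is the method of \citet{fkrb} as well as of \citet{ish}. Proposition~\ref{prop:tails} is a deconvolution argument of a familiar kind, and Corollary~\ref{cor:mle} is the consistency argument of \citet{kw} applied to Theorem~\ref{thm:ident}. Other borrowed devices are credited where they are used.

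\section{Related work}
\label{sec:related}

\paragraph{Fixed or independent intercepts.} \citet{fkrb} need only local variation in characteristics, but the intercept is common to all agents. \citet{ar} treat a much wider class of utility models. They identify moments of the slopes under a scale normalization, and use independence to integrate the intercepts out. Theorem~\ref{thm:ident} is specific to the logit. In exchange it needs neither independence nor a normalization, and it recovers the law of the intercepts.

\paragraph{Identification up to individual scale.} A second literature leaves the shocks unspecified and allows dependence \citep{it,gk,bh,gg,dhk}. Each agent's utility must then be normalized, for instance by fixing one coefficient. With one positive slope, these methods recover the law of (intercept $+$ shock)$/\beta$. Our question is whether that law can be decomposed further when the shock is known to be extreme-value. Mixtures with finitely many types are treated by \citet{gl} and \citet{fg}.

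\paragraph{Neural networks.} A binary mixed logit is a one-hidden-layer sigmoid network of infinite width. Finite $\tanh$ networks can be identified from the poles of their analytic continuation \citep{fef,vb}, and Step~3 of Lemma~\ref{lem:moments} borrows that idea. \citet{sii} describe the null space of infinite-width networks in Hilbert spaces of weight distributions. Their description is on the Fourier side and does not by itself produce a null element of compact support.

\section{Formal setup}
\label{sec:setup}

The alternatives are $0,1,\dots,J$. The characteristics form a matrix $x\in\R^{J\times d}$ with rows $x_j^\top$. An agent of type $(\alpha,\beta)\in\R^J\times\R^d$ has utility $\epsilon_0$ for alternative $0$ and $\alpha_j+x_j^\top\beta+\epsilon_j$ for $j\ge1$, where the $\epsilon_j$ are independent standard Gumbel variables. Types have law $Q$, and types, shocks and characteristics are independent. The share of good $j\ge1$ is
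\[
A_j^Q(x)=\int p_j(\alpha+x\beta)\,Q(d\alpha,d\beta),
\qquad p_j(u)=\frac{e^{u_j}}{1+e^{u_1}+\dots+e^{u_J}},
\]
and $A_0^Q=1-\sum_{j\ge1}A_j^Q$. We use two assumptions, in neither of which is the bound known.
\begin{itemize}
\item[\textbf{(Q1)}] \emph{(Bounded intercepts.)} The law of $\alpha$ has compact support.
\item[\textbf{(Q2)}] \emph{(Bounded slopes.)} The law of $\beta$ has compact support.
\end{itemize}
The letters $c,C$ denote positive constants that may change from line to line.

\section{Identification: three or more alternatives}
\label{sec:ident}

Let $J\ge2$ and write $\bar\alpha=(\alpha_2,\dots,\alpha_J)$. Fix $\omega=(\omega_2,\dots,\omega_J)\in[1,2]^{J-1}$ with rationally independent coordinates.

\subsection{A moment problem free of the slope}

For $\theta\in\R$ and $k\ge1$ define
\[
h_k^\pm(\alpha)=\int_0^\infty\rho^{k-1+i\theta}\,(\partial_1^kp_2)(\alpha_1,\bar\alpha\mp\rho\omega)\,d\rho .
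\]
Since $\partial_1p_2=-p_1p_2$ and $\partial_1p_1=p_1(1-p_1)$, we have
\begin{equation}
|\partial_1^kp_2(u)|\le C_k\,p_1(u)p_2(u)\le C_k\min(e^{u_2},e^{u_1-u_2}),
\label{eq:dom}
\end{equation}
so both integrals converge.

\begin{lemma}[Determinacy]
\label{lem:moments}
Fix $\theta$, and let $\kappa^+,\kappa^-$ be compactly supported complex measures on $\R^J$. If
$\int h_k^+\,d\kappa^++(-1)^k\int h_k^-\,d\kappa^-=0$ for every $k\ge1$, then $\kappa^+=0$.
\end{lemma}

\begin{proof}
All bounds are uniform for $\alpha$ in the two supports, and constants do not depend on $k$.

\emph{Step 1: the second term is small.} As a function of $z$, $p_2(\alpha_1+z,\bar\alpha+\rho\omega)$ has the form $a/(1+be^z)$ with $0<a\le1$ and $0<b\le Ce^{-\rho}$. It is bounded by $1$ on $|z|\le1$. For $\rho$ above some $\rho_0\ge1$ it equals $a+O(e^{-\rho/2})$ on $|z|\le\rho/2$. Cauchy's estimate bounds its $k$th derivative at $0$ by $k!$ for $\rho\le\rho_0$, and by $Ck!\,(2/\rho)^ke^{-\rho/2}$ for $\rho>\rho_0$. Hence $|h_k^-|\le C^kk!$.

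\emph{Step 2: expansion of the first term.} Let $n=(n_2,\dots,n_J)$ range over nonnegative integer vectors with $n_2\ge1$, and put $|n|=\sum n_j$ and $\ell_n=n\cdot\omega$. The $\ell_n$ are distinct, and finitely many lie below any bound. For $|z|\le1$ let $t=1+e^{\alpha_1+z}$ and $S=\sum_{j\ge2}e^{\alpha_j-\rho\omega_j}$. Then $\re t\ge1$ and $0<S\le Ce^{-\rho}$. For each integer $N\ge1$, the finite geometric expansion of $1/(t+S)$ gives
\[
p_2(\alpha_1+z,\bar\alpha-\rho\omega)=\sum_{|n|\le N}c_n\,e^{n\cdot\bar\alpha}\,t^{-|n|}e^{-\ell_n\rho}+O_N(e^{-N\rho}),
\]
where the $c_n$ are signed multinomial coefficients, all nonzero. Put
\[
F_n(z)=\int e^{n\cdot\bar\alpha}(1+e^{\alpha_1+z})^{-|n|}\,\kappa^+(d\alpha).
\]
Apply Cauchy's estimate to the remainder and integrate in $\rho$. As $\Gamma(k)/|\Gamma(k+i\theta)|$ is bounded in $k$,
\[
\frac{\int h_k^+\,d\kappa^+}{k!\,\Gamma(k+i\theta)}=\sum_{|n|\le N}c_n\,\ell_n^{-k-i\theta}\,\frac{F_n^{(k)}(0)}{k!}+O_N(N^{-k}).
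\]
By the hypothesis and Step~1, the left side is also $O_N(N^{-k})$. So the Taylor series at $0$ of
\[
H_N(z)=\sum_{|n|\le N}c_n\,\ell_n^{-i\theta}F_n(z/\ell_n)
\]
has radius of convergence at least $N$.

\emph{Step 3: every $F_n$ vanishes.} Let $|\alpha_1|\le a$ on the support of $\kappa^+$. Each $F_n$ is $2\pi i$-periodic and holomorphic off the slits $[-a,a]+i\pi(2\mathbb Z+1)$. Suppose some $F_n\not\equiv0$, and take the one with least $\ell_n$. There is $\varepsilon\in(0,1)$ such that $\ell_{n'}\ge(1+\varepsilon)\ell_n$ for all other $n'$ with $F_{n'}\not\equiv0$.

Consider the rectangle $|\re z|<a+1$, $|\im z|<(1+\varepsilon)\pi$. The functions $F_{n'}(\ell_nz/\ell_{n'})$, $n'\ne n$, are holomorphic on it. For large $N$, so is the sum of the Taylor series of $H_N(\ell_nz)$. Hence the germ of $F_n$ at $0$ extends to the rectangle. The rectangle minus the two slits is connected, so these slits are removable, and by periodicity $F_n$ is entire. It is bounded and tends to $0$ as $\re z\to+\infty$. Liouville's theorem gives $F_n\equiv0$, a contradiction.

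\emph{Step 4: moments.} Expand $F_n$ in powers of $e^{-z}$ for $\re z>a$. The coefficients $\binom{-|n|}{m}$ are nonzero, so $\int e^{n\cdot\bar\alpha-(|n|+m)\alpha_1}d\kappa^+=0$ for all $n$ and all $m\ge0$. In the coordinates $y_1=e^{-\alpha_1}$ and $y_j=e^{\alpha_j-\alpha_1}$ ($j\ge2$), this says that all moments of the compactly supported measure $y_2\kappa^+$ vanish. By the Stone--Weierstrass theorem, $\kappa^+=0$.
\end{proof}

\subsection{The joint law of intercepts and slopes}

\begin{theorem}[One share identifies the mixing law]
\label{thm:ident}
Let $J\ge2$, let $Q,Q'$ satisfy (Q1), and fix $j\in\{1,\dots,J\}$.
\begin{enumerate}
\item[(i)] If $A_j^Q=A_j^{Q'}$ on $\R^{J\times d}$, then $Q=Q'$ on $\{\beta\ne0\}$.
\item[(ii)] If $Q,Q'$ also satisfy (Q2), equality of the two shares on a nonempty open set suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Relabel so that $j=2$, and put $\mu=Q-Q'$. First let $d=1$. For $r>0$ and $x_1\in\R$,
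\[
\int p_2(\alpha_1+\beta x_1,\bar\alpha-\beta r\omega)\,d\mu=0 .
\]
By \eqref{eq:dom}, for $k\ge1$ and $|x_1|\le r/2$, the $k$th derivative of the integrand in $x_1$ is at most $C_k|\beta|^ke^{-|\beta|r/2}$ in modulus. This bound is bounded in $\beta$, and so is its integral against $r^{k-1}dr$. We may therefore differentiate $k$ times at $x_1=0$, integrate against $r^{k-1+i\theta}dr$, and exchange the integrals. The substitution $\rho=|\beta|r$ gives the hypothesis of Lemma~\ref{lem:moments} for
\[
\kappa^\pm(B)=\int_{\{\alpha\in B,\ \pm\beta>0\}}|\beta|^{-i\theta}\,d\mu .
\]
So $\kappa^+(B)=0$ for every Borel set $B$ and every $\theta$. Uniqueness of the Fourier transform in $\log\beta$ gives $\mu=0$ on $\{\beta>0\}$. Replacing $(x,\beta)$ by $(-x,-\beta)$ gives $\mu=0$ on $\{\beta<0\}$.

For general $d$, take $x=yv^\top$ with $y\in\R^J$ and $v\in\R^d$. By the case $d=1$, the image of $\mu$ under $(\alpha,\beta)\mapsto(\alpha,v^\top\beta)$ vanishes where the last coordinate is nonzero. By Fubini's theorem, $|\mu|(\beta\ne0,\ v^\top\beta=0)=0$ for almost every $v$. Hence $\int_{\beta\ne0}e^{i\xi^\top\alpha+iv^\top\beta}d\mu=0$ for all $\xi$ and almost all $v$, and by continuity for all $v$.

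(ii) Each $p_j$ is holomorphic where all $|\im u_k|<\pi/2$. Under (Q1) and (Q2) the shares are therefore real-analytic on $\R^{J\times d}$, and (i) applies.
\end{proof}

\begin{remark}[Agents who ignore the characteristics]
Agents with $\beta=0$ add a constant to each share, so the law of their intercepts cannot be recovered. The proof uses only that $\int p_j(\alpha+x\beta)\,d\mu$ is constant in $x$. Thus $A_j^{Q'}=aA_j^Q+b$ implies $Q'=aQ$ on $\{\beta\ne0\}$. As in the up-to-scale result of \citet{ish}, the law of the responsive agents is identified even when the size of the market is unknown.
\end{remark}

\begin{remark}[The logit form matters]
Replace the shock differences by a normal vector with covariance $\Sigma$. The choice probabilities, as functions of $(\alpha,\beta)$, are then annihilated for every $x$ by $\alpha\cdot\nabla_\alpha+\beta\cdot\nabla_\beta+\nabla_\alpha^\top\Sigma\nabla_\alpha$; this is the heat equation in scaled form. The adjoint of this operator, applied to a bump function, gives an unobservable perturbation. So the probit analogue of Theorem~\ref{thm:ident} is false for every $J$.
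\end{remark}

\section{Observational equivalence: two alternatives}
\label{sec:binary}

Let $J=1$ and $g(y)=\tanh(\pi y/2)$, so that $p_1(\pi y)=(1+g(y))/2$. In this section $m,m'$ are odd positive integers and $n,n'$ are positive integers. Put $\lambda(s)=\sum_mm^{-s}=(1-2^{-s})\zeta(s)$ and
\[
e_l(s)=(s)_{2l}\,\lambda(s+2l),\qquad (s)_{2l}=s(s+1)\cdots(s+2l-1).
\]
The functions $(s-1)e_0$ and $e_l$, $l\ge1$, are entire. The partial fractions $g(y)=\frac4\pi\sum_my/(y^2+m^2)$ give
\begin{equation}
(-1)^lg^{(2l)}(y)=\frac4\pi\sum_{j\ge0}(-1)^je_l(2j+2)\,y^{2j+1},\qquad|y|<1.
\label{eq:taylor}
\end{equation}
Mixing over intercepts produces derivatives of $g$. Mixing over slopes multiplies the Taylor coefficients by moments, and the moments of a compactly supported function on $(0,\infty)$ are values of an entire function of exponential type. We therefore seek a relation $\sum_lW_le_l=0$ whose coefficients have small exponential type. We solve an approximate version near each point of two vertical lines, and then remove the error by compactness.

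The functional equation of $\zeta$ gives $e_l$ a second expansion. With $\chi(s)=\pi^{s-1}\Gamma(1-s)\sin(\pi s/2)$,
\begin{equation}
e_l(s)=\sum_m(s)_{2l}\,m^{-2l}\,m^{-s},\qquad
e_l(s)=\chi(s)\sum_n(-\pi^2n^2)^l(-1)^nn^{s-1},
\label{eq:two}
\end{equation}
for $\re s+2l>1$ and $\re s+2l<0$ respectively. Working with both expansions, and with functions for which both start late, follows the co-Poisson viewpoint of \citet{bur}.

Fix an odd $q\ge3$. Constants below depend only on $q$. We write $b_l(s)$ for any majorant of the form $(C(1+l+|s|))^{2l+C}$. We also fix an entire function $\gamma$ with
\begin{equation}
\gamma(0)=1,\qquad|\gamma(u)|\le C\exp\big(|\re u|/q-|u|^{0.9}\big).
\label{eq:gamma}
\end{equation}
Its existence and the other standard estimates we need are in Lemma~\ref{lem:standard} of the appendix.

\subsection{Removing the first terms of both expansions}

Let $N=\frac32(q-1)$. Let $f_l(s)\in\CC^N$ have the coordinates $(s)_{2l}m^{-2l}$ for $m<q$ (the \emph{first kind}) and $(-\pi^2n^2)^l$ for $n<q$ (the \emph{second kind}). With the columns $\be_l=(e_l,f_l)\in\CC^{1+N}$, define
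\[
\Delta=\det(f_1,\dots,f_N),\qquad\tilde e_l=\det(\be_l,\be_1,\dots,\be_N),\qquad D=\tilde e_{N+1}.
\]
By Lemma~\ref{lem:standard}(2), $|\tilde e_l|\le b_l$ for $l\ge1$ on any fixed vertical strip.

\begin{lemma}[Size outside a strip]
\label{lem:size}
$\Delta$ is a nonzero polynomial, and there is an odd integer $\sigma\ge3$ such that, for all $l\ge0$,
\begin{align*}
|q^s\tilde e_l|&\le b_l,& c&\le|q^sD|\le|s|^C&&\text{on }\re s\ge\sigma-\tfrac12,\\
|q^{-s}\tilde e_l/\chi|&\le b_l,& c&\le|q^{-s}D/\chi|\le|s|^C&&\text{on }\re s\le-\sigma+\tfrac12.
\end{align*}
The quotients $\tilde e_l/\chi$ are holomorphic on the left half-plane, and $|D|\ge c$ on the lines $\re s=\pm\sigma$.
\end{lemma}

\begin{proof}
Subtracting multiples of the other rows from the first row, we can make either series in \eqref{eq:two} start at $q$. On the right, the entries of the first row become $(s)_{2l}\sum_{m\ge q}m^{-s-2l}$, which are at most $b_lq^{-\re s}$. On the left they become $\chi(s)(-\pi^2)^lY(1-s-2l)$, where $Y$ is the entire continuation of $\sum_{n\ge q}(-1)^nn^{-u}$. If $\re u\ge2$, then $|Y(u)|\le Cq^{-\re u}$. If $u=1-s-2l$ has $\re u<2$, then $q^{-\re s}\le q^{2l+1}$ and Lemma~\ref{lem:standard}(1) applies. In both cases $|Y(1-s-2l)|\le b_lq^{\re s}$. This proves the upper bounds and the holomorphy.

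Now consider a determinant with columns $l=1,\dots,a+b$, with $a$ rows of the first kind for distinct $m$, and with $b$ rows of the second kind for distinct $n$. It is a polynomial in $s$. In its Laplace expansion along the first $a$ rows, the top degree occurs only when these rows take the last $a$ columns. The leading coefficient is thus a nonzero multiple of a product of two Vandermonde determinants. In particular $\Delta\not\equiv0$.

For large $\re s$ we get $D=\sum_{m\ge q}d_m(s)m^{-s}$, where the polynomials $d_m$ have a common degree and coefficients bounded in $m$. Hence $D=d_q(s)q^{-s}(1+o(1))$ as $\re s\to+\infty$, uniformly in $\im s$. The same reasoning applies to $D/\chi$ as $\re s\to-\infty$, the coefficients now being $O(n^{2N+2})$. This gives the lower bounds for large $\sigma$. For odd $\sigma$, $\chi$ has no zero on $\re s=-\sigma$ and tends to infinity along that line, which gives the last claim.
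\end{proof}

\subsection{Local approximate solutions}

For $\re z=\pm\sigma$ define the entire function
\[
K_z(s)=\frac{D(s)-D(z)q^{z-s}}{s-z}.
\]

\begin{lemma}[Approximation at subexponential cost]
\label{lem:local}
For each $z$ with $\re z=\pm\sigma$ there are entire functions $G_{z,l}$, $l\ge1$, finitely many of them nonzero, such that
\begin{align}
|G_{z,l}(s)|&\le C\,(2l)!^{-3}\exp\big(|z|^{2/3}+4|\re s|/q\big),&&s\in\CC,\label{eq:cost}\\
\Big|K_z(s)\gamma(s-z)-\sum_lG_{z,l}(s)\tilde e_l(s)\Big|&\le C|z|^{-1}\exp\big(-|s-z|^{0.8}\big),&&|\re s|\le\sigma+1.\label{eq:error}
\end{align}
They can be chosen piecewise constant in $z$.
\end{lemma}

\begin{proof}
Let $\tau=|\im z|$. For bounded $\tau$ take $G_{z,l}=0$, so assume $\tau$ is large. Let $M$ be an even integer in $[\sqrt\tau,\sqrt\tau+2]$, and set
\[
H=\lceil\tau^{0.55}\rceil,\quad L=\lceil\tau^{0.6}\rceil,\quad T=\lceil\tau^{0.65}\rceil,\quad r=\tau^{0.75},\quad V=\frac{\tau}{\pi q}.
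\]
Let $\|\cdot\|$ be the supremum norm on the disc $|s-z|\le2r$, and let $\Omega=\{|s-z|\le r,\ |\re s|\le\sigma+1\}$.

Say that $F$ is \emph{represented with width $h$ and error $\varepsilon$} if $|\bE-(F,0)|\le\varepsilon$ on $\Omega$ for a finite sum
\[
\bE(s)=\sum_iw_i^{z-s}a_i(s)\,\be_{l_i}(s),\qquad|\log w_i|\le h,\quad1\le l_i\le2L,\quad\sum_i\|a_i\|\le e^{CL\log\tau},
\]
with $w_i>0$ and $a_i$ holomorphic on the disc. Errors add under sums. Multiplication by $w^{z-s}a(s)$, with $|\log w|\le1$, adds $|\log w|$ to the width and multiplies the error by at most $C\|a\|$. Integrals are handled by Riemann sums. We use a bounded number of such operations, each with multipliers of total norm at most $e^{CH\log\tau}$, so the bound on $\sum\|a_i\|$ persists.

\emph{Step 1: the functions $v^{z-s}$ for $q\le v\le M$.} For $m<M$ let
\[
P_m(X)=(m^2X)^L\prod_{m'<2M,\ m'\ne m}\frac{X-m'^{-2}}{m^{-2}-m'^{-2}}=\sum_{l=L}^{2L}P_{m,l}X^l,
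\qquad\bE_m=\sum_l\frac{P_{m,l}}{(s)_{2l}}\,\be_l .
\]
Each denominator in the product is at least $(2M)^{-4}$ in modulus. Hence $\sum_l|P_{m,l}|\le M^{2L}e^{CM\log\tau}$, and $|P_m(m'^{-2})|\le(M/m')^{2L}e^{CM\log\tau}$ for $m'>2M$. On the disc, $|(s)_{2l}|\ge(\tau/2)^{2l}$. On $\Omega$ the coordinates of $\bE_m$ are therefore as follows.
\begin{itemize}
\item The leading coordinate is $\sum_{m'}P_m(m'^{-2})m'^{-s}=m^{-s}+O(e^{-L})$.
\item The coordinate of the first kind indexed by $m'$ is exactly $\mathbf 1\{m'=m\}$.
\item Those of the second kind are at most $(2\pi qM/\tau)^{2L}e^{CM\log\tau}\le e^{-L}$.
\end{itemize}
So for $q\le m<M$, $m^{-s}$ is represented with width $0$ and error $Ce^{-L}$. Given $v\in[q,M]$, write $v=mw$ with $m$ the largest odd integer not exceeding $v$. Then $v^{z-s}$ is represented with width $2/q$ and error $\tau^Ce^{-L}$.

\emph{Step 2: the functions $v^{z-s}$ for $M\le v\le V$.} Fix $q\le n\le M$ and put $c_l=\frac1{(2l)!}\int_0^1t^{2l}\cos(\pi nt)\,dt$, so that $c_0=0$. Expanding $v^{-s}$ about $m$ on each interval $[m-1,m+1]$ gives, for $\re s>1$,
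\[
I_n(s):=\frac{(-1)^n}2\int_M^\infty v^{-s}\cos(\pi nv)\,dv
=\sum_{l\ge1}c_l\Big(e_l(s)-\sum_{m<M}(s)_{2l}m^{-2l}m^{-s}\Big).
\]
For large $l$ the bracket is $(s)_{2l}\sum_{m>M}m^{-s-2l}$. So the series converges locally uniformly on $\CC$ and continues $I_n$. On $\Omega$, its term of index $l>H$ is at most
\[
M^{\sigma+2}\Big(\frac{e(|s|+2l)}{2lM}\Big)^{2l}\le M^{\sigma+2}16^{-l},
\]
and these terms sum to at most $e^{-2H}$. Consider
\[
\bE=\sum_{l=1}^Hc_l\be_l-\sum_{m<M}\Big(\sum_{l=1}^Hc_l(s)_{2l}m^{-2l}\Big)\bE_m .
\]
The inner sums have norm at most $e^{CH\log\tau}$, and $H\log\tau=o(L)$. By Step~1, the leading coordinate of $\bE$ is $I_n+O(e^{-2H})$ on $\Omega$, and the coordinates of the first kind are zero. The coordinate of the second kind indexed by $n'<q$ is, up to $O(e^{-2H})$,
\[
\sum_{l\ge0}c_l(-\pi^2n'^2)^l=\int_0^1\cos(\pi n't)\cos(\pi nt)\,dt=0 .
\]
So $I_n$ is represented with width $0$ and error $Ce^{-2H}$.

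For $0<\re s<1$ one has $\int_0^\infty v^{-s}\cos(\pi nv)\,dv=\chi(s)n^{s-1}$. Split this integral at $q$ and $M$ and continue analytically:
\[
\chi(s)n^{s-1}=2(-1)^nI_n(s)+\int_q^Mv^{-s}\cos(\pi nv)\,dv+q^{1-s}\sum_{j\ge0}\frac{(-1)^j(\pi nq)^{2j}}{(2j)!\,(2j+1-s)} .
\]
The last sum has norm at most $e^{\pi qM}$. By Step~1, $\chi(s)n^{s-1}$ is represented with width $2/q$ and error $e^{-2H+C\sqrt\tau}$.

Given $v\in[M,V]$, take $n=\lfloor\tau/(\pi v)\rfloor\in[q,M]$ and $w=\pi nv/\tau$. Then $|\log w|\le1/q$ and
\[
v^{z-s}=w^{z-s}\cdot\frac{(\tau/\pi)^{z-s}n^{1-z}}{\chi(s)}\cdot\chi(s)n^{s-1}.
\]
The middle factor has norm at most $e^{C\sqrt\tau}$ by Lemma~\ref{lem:standard}(4). Thus $v^{z-s}$ is represented, for every $v\in[q,V]$, with width $3/q$ and error $e^{-2H+C\sqrt\tau}$.

\emph{Step 3: the function $K_z$.} Put $F(u)=K_z(z+u)$. Lemmas~\ref{lem:size} and~\ref{lem:standard}, with the maximum principle on $|u|\le1$, give
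\begin{equation}
|F(u)|\le e^{C\sqrt\tau}\max\big(q^{-\re u},V^{-\re u}\big),\qquad|u|\le3r.
\label{eq:growth}
\end{equation}
We split a Cauchy integral in the manner of \citet{new}. Let $\Gamma_+$ and $\Gamma_-$ be the right and left halves of the circle $|t|=3r$. Use Cauchy's formula with the kernel $q^{t-u}/(t-u)$, and on $\Gamma_-$ use $(V^{t-u}-q^{t-u})/(t-u)=\int_q^Vv^{t-u}\,dv/v$. For $|u|\le2r$ this gives
\[
2\pi i\,F(u)=q^{-u}\!\int_{\Gamma_+}\!\frac{F(t)q^t}{t-u}\,dt+V^{-u}\!\int_{\Gamma_-}\!\frac{F(t)V^t}{t-u}\,dt-\int_q^V\!v^{-u}\Big(\int_{\Gamma_-}\!F(t)v^t\,dt\Big)\frac{dv}v .
\]
In the last inner integral, move $\Gamma_-$ to the vertical diameter. By \eqref{eq:growth}, all three integrals in $t$ are at most $e^{C\sqrt\tau}$. Hence $K_z$ is represented with width $3/q$ and error $e^{-H}$. Let $\bE$ now denote this representation.

\emph{Step 4: entire coefficients.} On the disc $|\Delta|\ge c$. The linear form $\mathbf y\mapsto\det(\mathbf y,\be_1,\dots,\be_N)/\Delta$ has norm at most $\tau^C$ on $\Omega$. It sends $(K_z,0)$ to $K_z$ and $\be_l$ to $\tilde e_l/\Delta$.

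Let $\hat a_i$ be the Taylor polynomial of degree $T$ of $a_i/\Delta$ at $z$. Cauchy's estimates give $|\hat a_i-a_i/\Delta|\le C2^{-T}\|a_i\|$ on $\Omega$, and $|\hat a_i(s)|\le C\|a_i\|(1+|s-z|)^T$ on $\CC$. Also $|\tilde e_{l_i}|\le e^{CL\log\tau}$ on $\Omega$, and $L\log\tau=o(T)$. Therefore
\begin{equation}
\Big|K_z(s)-\sum_iw_i^{z-s}\hat a_i(s)\tilde e_{l_i}(s)\Big|\le\tau^Ce^{-H}\qquad\text{on }\Omega.
\label{eq:near}
\end{equation}
Set $G_{z,l}(s)=\gamma(s-z)\sum_{i:\,l_i=l}w_i^{z-s}\hat a_i(s)$. Both $\sup_{t\ge0}(1+t)^Te^{-t^{0.9}}$ and $(4L)!^3$ are at most $e^{CT\log\tau}$, and $T\log\tau=o(\tau^{2/3})$. This proves \eqref{eq:cost}.

On $\Omega$, \eqref{eq:error} follows from \eqref{eq:near} and \eqref{eq:gamma}. Elsewhere in the strip $t=|s-z|>r$, so $\tau\le t^{4/3}$ and $T\le2t^{13/15}$. The left side of \eqref{eq:near} is then at most $e^{CT\log t}$. Since $13/15<0.9$, its product with $\gamma(s-z)$ is at most $C\exp(-t^{0.9}/2)$, which again gives \eqref{eq:error}.

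Finally, $z\mapsto K_z(\cdot)\gamma(\cdot-z)$ is continuous for the norm $\sup_{|\re s|\le\sigma+1}e^{|s|^{0.8}}|\cdot|$. So the functions chosen for $z$ serve on a neighborhood of $z$, once $C$ is enlarged by a fixed factor. A locally finite cover gives a piecewise constant choice.
\end{proof}

\subsection{An exact relation}

\begin{proposition}[A difference equation for $\lambda$]
\label{prop:diff}
For every $\delta>0$ there are entire functions $W_l$, $l\ge0$, with $W_0\not\equiv0$, such that
\[
|W_l(s)|\le C\,(2l)!^{-3}\exp\big(\delta|\re s|-|s|^{1/2}\big)
\qquad\text{and}\qquad
\sum_{l\ge0}W_l(s)\,(s)_{2l}\,\lambda(s+2l)\equiv0 .
\]
\end{proposition}

\begin{proof}
Take $q\ge5/\delta$. Let $S=\{|\re s|\le\sigma\}$. Let $\mathcal X$ be the Banach space of functions $R$, continuous on $S$ and holomorphic inside, with $\|R\|_{\mathcal X}=\sup_Se^{|s|^{0.7}}|R(s)|<\infty$.

\emph{Step 1: division by $D$ up to a compact error.} For $R\in\mathcal X$ and $s$ inside $S$, Cauchy's formula and the definition of $K_z$ give
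\[
R(s)=\frac1{2\pi i}\int_{\partial S}R(z)\frac{q^{z-s}\gamma(s-z)}{z-s}\,dz,
\qquad
\frac{q^{z-s}}{z-s}=\frac{K_z(s)}{D(z)}+\frac{D(s)}{D(z)(z-s)} .
\]
Let $G_l$, $\cK R$ and $B$ be the integrals over $\partial S$, against $R(z)\,dz/(2\pi iD(z))$, of the following three functions respectively: $G_{z,l}(s)$; the difference on the left of \eqref{eq:error}; and $\gamma(s-z)/(z-s)$. Since $|D|\ge c$ on $\partial S$ and $2/3<0.7$, the $G_l$ are entire and
\begin{equation}
|G_l(s)|\le C\|R\|_{\mathcal X}\,(2l)!^{-3}e^{4|\re s|/q}.
\label{eq:Gl}
\end{equation}
The function $B$ is holomorphic inside $S$ and bounded on $|\re s|\le\sigma-\frac12$. Lemma~\ref{lem:standard}(3) justifies exchanging sum and integral, so inside $S$
\begin{equation}
R-\cK R=\sum_{l\ge1}G_l\tilde e_l+DB .
\label{eq:division}
\end{equation}
By \eqref{eq:error} and $|s|^{0.7}\le|z|^{0.7}+|s-z|^{0.7}$, the function $\cK R$ is holomorphic on $|\re s|<\sigma+1$ and is bounded there by $C\|R\|_{\mathcal X}(1+|s|)^{-1}e^{-|s|^{0.7}}$. By Montel's theorem $\cK$ is a compact operator on $\mathcal X$. Hence the range of $I-\cK$ has finite codimension.

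\emph{Step 2: a relation in the strip.} For each polynomial $P$, the function $P(s)(s-1)\gamma(s)\tilde e_0(s)$ lies in $\mathcal X$. The polynomials form an infinite-dimensional space, so for some $P\ne0$ this function equals $R-\cK R$ with $R\in\mathcal X$. Fix such $P$ and $R$, on which constants may now depend. Put $G_0=-P(s)(s-1)\gamma(s)$, which obeys a bound of the form \eqref{eq:Gl}. Then \eqref{eq:division} reads
\begin{equation}
\sum_{l\ge0}G_l\tilde e_l+DB=0 .
\label{eq:relation}
\end{equation}

\emph{Step 3: continuation.} The series in \eqref{eq:relation} converges locally uniformly on $\CC$. On $|\re s|\ge\sigma-\frac12$, Lemma~\ref{lem:size} shows that $\tilde e_l/D$ is holomorphic and at most $b_l$. So \eqref{eq:relation} extends $B$ to an entire function, and by Lemma~\ref{lem:standard}(3),
\[
|B(s)|\le C\exp\big(4|\re s|/q+C|s|^{1/2}\big).
\]
Expansion along the first row gives $\tilde e_l=\Delta e_l+\sum_{i=1}^N\Delta_{l,i}e_i$, with polynomials $|\Delta_{l,i}|\le b_l$. Substitute this into \eqref{eq:relation}, recalling that $D=\tilde e_{N+1}$. Multiply by $\gamma$, and let $W_l$ be the coefficient of $e_l$. The stated bound follows from \eqref{eq:gamma}, \eqref{eq:Gl} and Lemma~\ref{lem:standard}(3). Finally $W_0=\gamma\Delta G_0\not\equiv0$.
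\end{proof}

\subsection{Unobservable perturbations of small support}

\begin{theorem}[Binary choice is not identified on any open set]
\label{thm:binary}
Let $J=1$ and $d\ge1$. For every nonempty open $O\subset\R^{1+d}$ there is a real function $\phi\in C_c^\infty(O)$, not identically zero, with
\[
\int\phi\,d\alpha\,d\beta=0,\qquad\int p_1(\alpha+x\beta)\,\phi(\alpha,\beta)\,d\alpha\,d\beta=0\quad\text{for all }x\in\R^{1\times d}.
\]
Hence, if $Q$ has a density bounded below by a positive constant on $O$, the measures $Q+t\phi$ for small $|t|$ are distinct probability laws with the same support and the same choice probabilities.
\end{theorem}

\begin{proof}
Take $W_l$ from Proposition~\ref{prop:diff} with $\delta<\log2$. By the Paley--Wiener theorem, $W_l(s)=\int_0^\infty w^{s-1}\rho_l(w)\,dw$, where $\rho_l$ is smooth, is supported in $|\log w|\le\delta$, and satisfies $|\rho_l^{(i)}|\le C_i(2l)!^{-3}$. Put
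\[
f(y)=\sum_{l\ge0}(-1)^l\int g^{(2l)}(wy)\,\rho_l(w)\,dw .
\]
Since $|g^{(2l)}|\le C4^{2l}(2l)!$ on $|\im y|\le\frac12$, the series converges uniformly on $|\im y|\le\frac14$. By \eqref{eq:taylor}, $f$ is odd and its coefficient of $y^{2j+1}$ is
\[
\frac4\pi(-1)^j\sum_lW_l(2j+2)\,e_l(2j+2)=0 .
\]
So $f\equiv0$.

Let $\psi\not\equiv0$ be supported in $[-\delta,\delta]$ with $|\psi^{(i)}|\le C^{i+1}i!^2$ (Lemma~\ref{lem:standard}(5)). Define
\[
\phi_0(a,w)=\sum_{l\ge0}(-1)^lw^{-2l}\rho_l(w)\,\psi^{(2l)}(a).
\]
The series converges with all its derivatives. Integration by parts in $a$ gives
\[
\iint g\big(w(y-a)\big)\phi_0(a,w)\,da\,dw=\int\psi(a)f(y-a)\,da=0\qquad(y\in\R).
\]
Letting $y\to\infty$ shows $\iint\phi_0=0$. The Fourier transform of $\phi_0$ in $a$ is $\hat\psi(\xi)\sum_l\rho_l(w)(\xi/w)^{2l}$. Where $\rho_0(w)\ne0$, this is a product of two nonzero entire functions of $\xi$. So $\phi_0\not\equiv0$, and by passing to its real or imaginary part we may take it real.

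Choose $(\alpha^0,\beta^0)\in O$ with $\beta_1^0\ne0$. Let $\psi_2\not\equiv0$ be a smooth function on $\R^{d-1}$ supported near $(\beta^0_2,\dots,\beta^0_d)$; omit it if $d=1$. Let $\phi$ be the density of the image of $\phi_0(a,w)\psi_2(v)\,da\,dw\,dv$ under
\[
(a,w,v)\mapsto(\alpha,\beta)=\big(w(\alpha^0-\pi a),\ w(\beta^0_1,v)\big),
\]
which is a diffeomorphism of $\{w>0\}$ onto its image. If $\delta$ and the support of $\psi_2$ are small, $\phi$ is supported in $O$. For fixed $v$ and $x$ we have $\alpha+x\beta=\pi w(y-a)$, with $y$ independent of $(a,w)$. Both identities follow.
\end{proof}

\section{The limit of the positive result: unbounded intercepts}
\label{sec:tails}

Without intercepts, compact support serves only to make a moment problem determinate, and Gaussian tails would do as well. In Theorem~\ref{thm:ident} it also makes the slits of Lemma~\ref{lem:moments} finite, and Gaussian tails are not enough.

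\begin{proposition}[Normal mixing laws are not identified]
\label{prop:tails}
Let $J,d\ge1$ and let $f$ be a nondegenerate normal density on $\R^{J+d}$. There is a probability density $\tilde f\ne f$ with $\frac12f\le\tilde f\le\frac32f$ that gives the same shares at every $x$.
\end{proposition}

\begin{proof}
Let $U=(\epsilon_j-\epsilon_0)_{j\ge1}$. Then $p_j(u)=\Prob(u+U\in C_j)$ for a cone $C_j$. The characteristic function of $U$ is $\Phi(\xi)=\Gamma(1+i\sum_j\xi_j)\prod_j\Gamma(1-i\xi_j)$. Its reciprocal is entire and at most $C\exp(|\xi|^{3/2})$.

For $\varepsilon>0$ and $w\in[1,2]$, let $k_w$ be the real function with $\int e^{i\xi^\top\alpha}k_w(\alpha)\,d\alpha=e^{-\varepsilon w^2\xi^\top\xi/2}/\Phi(\xi)$. Shifting the inversion integral to $\im\xi=-\alpha/(\varepsilon w^2)$ gives $|k_w(\alpha)|\le C_\varepsilon e^{-|\alpha|^2/(9\varepsilon)}$. Also $\int k_w=1$, and the convolution of $k_w$ with the law of $U$ is the law of $w\sqrt\varepsilon Z$, with $Z$ standard normal. So for $b\in\R^d$,
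\[
\int p_j(\alpha+wxb)\,k_w(\alpha)\,d\alpha=\Prob\big(xb+\sqrt\varepsilon Z\in C_j\big),
\]
which does not depend on $w$.

Take nonzero real $\psi_1\in C_c^\infty(1,2)$ with $\int\psi_1=0$, and nonzero real $\psi_2\in C_c^\infty(\R^{d-1})$. Let $\phi$ be the density of the image of $k_w(\alpha)\psi_1(w)\psi_2(v)\,d\alpha\,dw\,dv$ under $\beta=w(1,v)$. It is nonzero, has integral zero, and contributes zero to each share. For small $\varepsilon$ we have $|\phi|\le Cf$. Take $\tilde f=f+\phi/(2C)$.
\end{proof}

\section{Estimation and counterfactuals}
\label{sec:estimation}

Suppose we observe $n$ independent pairs of characteristics and choices, one for each agent. Assume the following.
\begin{itemize}
\item[\textbf{(R)}] The characteristics have compact support with nonempty interior. The true law $Q_0$ is supported in a known compact set $\Theta\subset\R^J\times(\R^d\setminus\{0\})$.
\end{itemize}
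A common shift $a\in\R^J$ in the utilities would give good $1$ the share $T_{x,a}(Q)=\int p_1(\alpha+a+x\beta)\,dQ$. Taking $a=xb$ gives a shift of every slope by $b$, the intervention studied by \citet{ish}.

\begin{corollary}[Consistency with three alternatives]
\label{cor:mle}
Assume (R) and $J\ge2$. Any maximizer $\hat Q_n$ of the likelihood over all laws on $\Theta$ converges weakly to $Q_0$ almost surely. In particular $T_{x,a}(\hat Q_n)\to T_{x,a}(Q_0)$ for all $x,a$.
\end{corollary}

\begin{proof}
The laws on $\Theta$ form a compact metrizable space, and $\log A_j^Q(x)$ is jointly continuous in $(Q,x)$. So the average log-likelihood converges to its expectation uniformly in $Q$, almost surely. A maximizer of the expectation has the shares of $Q_0$ on the support of the characteristics. By Theorem~\ref{thm:ident}(ii) it equals $Q_0$. Hence $Q_0$ is the only limit point of $\hat Q_n$.
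\end{proof}

\begin{corollary}[No consistency with two]
\label{cor:binary}
Let $J=1$, and let $Q_0$ have a density bounded below by a positive constant on some nonempty open set. There is a law $Q_1$, with the same support and the same distribution of the data, such that $T_{x,a}(Q_1)\ne T_{x,a}(Q_0)$ for almost every $(x,a)$. For such $(x,a)$, no estimator is consistent under both laws.
\end{corollary}

\begin{proof}
Let $Q_1=Q_0+t\phi$ as in Theorem~\ref{thm:binary}, with $t\ne0$. The difference of the two targets is real-analytic in $(x,a)$, so it suffices to show that it is not identically zero. If it were, the image of $\phi$ under $(\alpha,\beta)\mapsto\alpha+x\beta$ would have zero convolution with the logistic density, for every $x$. The logistic characteristic function has no zeros. So $\hat\phi(\xi,\xi x)=0$ for all $\xi$ and $x$, which forces $\phi=0$.
\end{proof}

\section{Discussion and open problems}
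\label{sec:discussion}

\paragraph{What the results say about the model.} With one positive slope, $1/\beta$ is the agent's noise level and $\alpha/\beta$ is her vector of valuations. Theorem~\ref{thm:ident} separates the two from one choice per agent, with no assumption on their dependence. The separation relies on the exact law of the shocks and on the tails of the intercepts, and an application should report it as conditional on both. In binary choice even these two commitments do not suffice.

\paragraph{Open problems.} We leave three. (1) \emph{The tail threshold.} Which decay of the intercepts, between Gaussian and bounded, is enough when $J\ge2$? (2) \emph{Rates.} Lemma~\ref{lem:moments} uses analytic continuation, so we expect recovery of $Q$ to be severely ill-posed, but we have no modulus of continuity. (3) \emph{Other shocks.} The logit is identified for $J\ge2$ and the probit never is. We do not know the answer for the nested logit.

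\section{Conclusion}
\label{sec:conclusion}

We asked whether the mixed logit remains identified once its intercepts are random, bounded and arbitrarily dependent on its slopes.

\emph{With three or more alternatives it does.} Differentiation in one good and integration in the others remove the slope and leave a determinate moment problem. The joint law is identified apart from agents who respond to no characteristic, and under (R) maximum likelihood estimates it consistently.

\emph{With two alternatives it does not.} The Taylor coefficients of $\tanh$ and its derivatives satisfy a linear relation that smooth mixtures of arbitrarily small support can realize. Confining the coefficients to a small box does not restore identification.

\appendix

\section{Standard estimates}

\begin{lemma}[Zeta, Gamma and bump functions]
\label{lem:standard}
\leavevmode
\begin{enumerate}
\item The entire functions $(u-1)\lambda(u)$ and $(1-2^{1-u})\zeta(u)$ are at most $(C(1+|u|))^{C+\max(0,-\re u)}$ in modulus.
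\item On any fixed vertical strip, $|(s-1)e_0(s)|\le b_0(s)$ and $|e_l(s)|\le b_l(s)$ for $l\ge1$.
\item $\sum_{l\ge0}b_l(s)\,(2l)!^{-3}\le C\exp(C|s|^{1/2})$.
\item Let $\re z$ be fixed and $\tau=|\im z|$ large. For $|u|\le3\tau^{3/4}$,
\[
\big|\log|\chi(z+u)|+\re u\,\log(\tau/\pi)\big|\le C\sqrt\tau .
\]
\item For $\kappa>1$ and $\delta>0$ there is a smooth probability density $\psi$ supported in $[-\delta,\delta]$ with $|\psi^{(i)}|\le C^{i+1}i!^\kappa$ for all $i$. A function $\gamma$ satisfying \eqref{eq:gamma} exists.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On $\re u\ge-1$, $(u-1)\zeta(u)$ has polynomial growth \citep[Ch.~5]{tit}. On $\re u\le-1$, use the functional equation $\zeta(u)=2^u\chi(u)\zeta(1-u)$ and Stirling's bound $|\chi(u)|\le(C|u|)^{1-\re u}$.

(2) For $l\ge1$, $(s)_{2l}$ contains the factor $s+2l-1$. Apply (1) with $u=s+2l$.

(3) Use $1+l+|s|\le(1+l)(1+|s|)$, the bound $(1+l)^{2l}\le C^l(2l)!$, and $\sum_kt^k/k!^2\le e^{2\sqrt t}$.

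(4) We have $\chi'/\chi(s)=\log\pi-\Gamma'/\Gamma(1-s)+\frac\pi2\cot(\pi s/2)$. By Stirling's formula this equals $-\log(\tau/\pi)+O((1+|u|)/\tau)$ at $s=z+u$. Also $\log|\chi(z)|=O(\log\tau)$. Integrate from $z$ to $z+u$.

(5) The existence of $\psi$ is classical \citep[Thm.~1.3.5]{hor}. Take $\kappa=1.1$, $\delta=1/q$ and $\gamma(u)=\int e^{ut}\psi(t)\,dt$. Integration by parts gives $|\gamma(u)|\le C^{i+1}i!^\kappa|u|^{-i}e^{|\re u|/q}$ for every $i$. Minimize over $i$ and use $1/\kappa>0.9$.
\end{proof}

\end{document}
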